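# THE SECOND TERM OF THE MINIMAX RISK IN THE ESTIMATION OF ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $R(s,N)$ be the minimax mean squared error for estimating the entropy of a population with at most $s$ classes, $s$ known, from $N$ independent observations. Harris determined the largest asymptotic variance $G^*=G^*(s)$ of the natural estimator and proposed using it to fix the sample size. We determine how far the resulting error $G^*/N$ can be improved. Suppose that $N\to\infty$, $s\ge2$ and $s/\sqrt{N\log^3N}\to c$. There is a constant $c_*\approx1.73$ such that for $0\le c<c_*$,

$$R(s,N)=\frac{G^*}{N}-(2+o(1))\frac{\sqrt{G^*(G^*+1)}}{N^{3/2}} .$$

For $c_*<c<\infty$, the minimax risk instead exceeds $G^*/N$ by an amount asymptotic to an explicit multiple of $(\log N)/N$.

AMS Subject Classification: 62C20, 62G05, 94A17

Key Words: Estimation of entropy, second order minimax risk

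**1. Introduction and Summary.** Consider $N$ independent observations from a population $p=(p_1,\dots,p_s)$, where $s\ge2$ is known and some $p_j$ may vanish. Let $Z_j$ count the observations in class $j$. With natural logarithms, put

$$H=H(p)=-\sum_jp_j\log p_j,\qquad G(p)=\sum_jp_j(\log p_j+H)^2,\qquad G^*=G^*(s)=\max_pG(p). \tag{1}$$

Our subject is the minimax risk

$$R(s,N)=\inf_T\sup_pE_p(T-H)^2, \tag{2}$$

the infimum being over all estimators.

The natural estimator $\hat H$ replaces $p_j$ by $Z_j/N$. Its asymptotic variance $G(p)/N$ goes back to G. A. Miller and W. G. Madow [11] and G. P. Bašarin [2]. B. Harris [6] showed that for fixed positive $p$,

$$E(\hat H-H)^2=G(p)/N+(s^2-1)/(4N^2)+O(N^{-3}).$$

He also computed $G^*(s)$, so that a sample size could be chosen for a prescribed mean squared error, and warned that classes of small probability spoil $\hat H$ when $s$ grows. The same maximum was later studied by D. Reeb and M. M. Wolf [14].

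Growing $s$ was taken up by L. Paninski [12] and by G. Valiant and P. Valiant [15]. Subsequently Y. Wu and P. Yang [16] and J. Jiao, K. Venkat, Y. Han and T. Weissman [8] proved that, for $N$ at least a constant multiple of $s/\log s$,

$$R(s,N)\asymp\frac{\log^2s}{N}+\Big(\frac{s}{N\log s}\Big)^2. \tag{3}$$

This does not decide whether Harris's value $G^*/N$ can be attained, or by how much it can be improved. Exact leading constants in (3) would not decide it either, since $R(s,N)\sim G^*/N$ throughout the range of the two theorems below.

Let $e_n$ be the error of best uniform approximation to $x\log x$ on $[0,1]$ by polynomials of degree $n$. By a theorem of I. I. Ibragimov, the limit $\beta=\lim n^2e_n$ exists and lies in $(0,\infty)$; numerically $\beta\approx0.227$ (see [8]). Define

$$\Lambda(\gamma)=\max_{0\le\theta<1}\{\gamma\theta^2+\log(1-\theta)\},\qquad \gamma_*=\min_{0<\theta<1}\frac{-\log(1-\theta)}{\theta^2}=2.455\ldots,\qquad c_*=\frac{\sqrt{\gamma_*}}{4\beta}. \tag{4}$$

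Thus $\Lambda(\gamma)>0$ exactly when $\gamma>\gamma_*$.

**Theorem 1.** *If $N\to\infty$, $s=s(N)\ge2$ and $s/\sqrt{N\log^3N}\to c$ with $0\le c<c_*$, then*

$$R(s,N)=\frac{G^*}{N}-(2+o(1))\frac{\sqrt{G^*(G^*+1)}}{N^{3/2}}. \tag{5}$$

**Theorem 2.** *If $N\to\infty$ and $s/\sqrt{N\log^3N}\to c$ with $0<c<\infty$, then*

$$R(s,N)=\frac{G^*}{N}+\big(\Lambda(16\beta^2c^2)+o(1)\big)\frac{\log N}{4N}. \tag{6}$$

**Corollary.** *Fix $\varepsilon>0$ and let $N$ be sufficiently large. Then $R(s,N)<G^*/N$ for every $2\le s\le(c_*-\varepsilon)\sqrt{N\log^3N}$, and $R(s,N)>G^*/N$ for every $s\ge(c_*+\varepsilon)\sqrt{N\log^3N}$.*

The last term of (3) is larger than the correction in (5) once $s\gg N^{1/4}\log^2N$, yet it is absent from (5). The reason is that bias and variance compete for the same classes. Making $k$ classes rare produces a squared bias quadratic in $k$, but lowers the largest possible variance by an amount at least linear in $k$. Below $c_*$ the loss of variance always prevails.

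For fixed $s$, the mechanism in (5) is the shrinkage behind the binomial minimax risk $\frac14(1+\sqrt N)^{-2}$ of J. L. Hodges and E. L. Lehmann [7]; see also the second order theory of B. Y. Levit [9]. For rare classes we use polynomial approximation and priors with matching moments, as in [8, 16], with complex variable estimates in the spirit of Y. Polyanskiy and Y. Wu [13].

Section 2 gives the lower bounds and Section 3 the estimators. Two appendices contain the auxiliary results. Throughout,

$$\ell=\tfrac12\log N,\qquad \gamma_N=\frac{2\beta^2s^2}{N\ell^3},\qquad a=\sqrt{1+1/G^*}. \tag{7}$$

In both theorems $\gamma_N\to\gamma:=16\beta^2c^2$. The letter $C$ denotes an absolute constant. Error terms are uniform in $p$ but may depend on fixed parameters such as $\varepsilon$. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$.

**2. Lower bounds for $R(s,N)$.** We begin with the family

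$$p(t)=\Big(1-t,\frac t{s-1},\dots,\frac t{s-1}\Big),\qquad 0<t<1-\frac1s. \tag{8}$$

Put $u=\log((s-1)(1-t)/t)>0$. The entropy $h=H(p(t))$ has derivative $u$ and increases from $0$ to $\log s$. We use $h$ as the parameter and write

$$v(h)=G(p(t))=t(1-t)u^2.$$

By Appendix 1, $v$ attains its maximum $G^*$ at a single point $H^*$, and $1<a<2$. The Fisher information about $h$ is $N/v(h)$. It is the same when the counts are independent Poisson variables with means $Np_j(t)$.

The van Trees inequality [4] states that, for a smooth prior density $w$ with compact support in $(0,\log s)$, the Bayes risk for $h$ is at least

$$\Big(N\int \frac wv+\int\frac{w'^2}{w}\Big)^{-1}.$$

Fix $0<\varepsilon<\frac12$. Smoothly truncating and rescaling the normal density gives a compactly supported density $w_0$ with second moment $1$ and Fisher information at most $1+\varepsilon$. Take

$$w(h)=\sigma^{-1}w_0((h-H^*)/\sigma),\qquad \sigma^2=G^*/(a\sqrt N).$$

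For $s\le N$ we have $\sigma\to0$, and (A.1.1) gives

$$\int \frac wv=\frac1{G^*}\Big(1+(1+o(1))\frac{a^2\sigma^2}{G^*}\Big).$$

In either sampling model, the Bayes risk is therefore at least

$$\frac{G^*}{N+(2+\varepsilon+o(1))a\sqrt N}. \tag{9}$$

Since $aG^*=\sqrt{G^*(G^*+1)}$ and $\varepsilon$ is arbitrary, this proves the lower bound in Theorem 1.

We next adjoin rare classes.

**Proposition 1.** *Fix $0<\theta<1$. Uniformly for $\sqrt N\le s\le\sqrt N\ell^3$,*

$$NR(s,N)\ge G^*+\frac\ell2\big\{(1-o(1))\gamma_N\theta^2+\log(1-\theta)-o(1)\big\}. \tag{10}$$

*Proof.* Let $M=N+N^{2/3}$ and $k=\lfloor\theta s\rfloor$. Consider independent Poisson counts with means $\omega_1,\dots,\omega_s$, where $\sum\omega_j\ge M$, and let $p=\omega/\sum\omega_j$.

Any estimator for (2) may be taken to lie in $[0,\log s]$. To use it here, put the Poisson observations in random order and keep the first $N$. There are fewer than $N$ only with negligible probability. Hence $R(s,N)$ is at least any Bayes risk for $H(p)$ in this Poisson model, less a negligible quantity.

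Choose the prior as follows.

- The first $s-k$ means are $M$ times a member of the family (8) with $s-k$ classes. Its entropy $h$ has the prior used for (9), with $s-k$ and $M$ in place of $s$ and $N$.
- Independently, draw a fair sign $\xi$. Given $\xi$, the remaining means $x_1,\dots,x_k$ are independent with the law $\nu_\xi$ of Lemma A.2.2.

With $X=\sum x_j$ and $Y=\sum x_j\log x_j$,

$$H(p)=\log(M+X)+\frac{M(h-\log M)-Y}{M+X}. \tag{11}$$

Both $X$ and $|Y|$ are at most $N^{1/2+o(1)}$, so the partial derivatives of (11) in $X$ and $Y$ are $O(\ell/N)$. Given $\xi$, both variables have standard deviation at most $N^{1/4+o(1)}$. Moreover $E(X\mid\xi)$ is constant, and $E(Y\mid\xi)$ is a constant plus $\xi km$, with $m$ as in Lemma A.2.2. Replacing $X$ and $Y$ by these conditional means gives

$$H(p)=\text{constant}+\frac{M}{M+EX}\Big(h-\frac{km}{M}\xi\Big)+W,\qquad (EW^2)^{1/2}\le N^{-3/4+o(1)}. \tag{12}$$

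Squared Hellinger distance is subadditive over products, and $kN^{-(1+\varepsilon)/2}\to0$. By Lemma A.2.2, the total variation distance $D$ between the two conditional laws of the last $k$ counts tends to zero. The posterior mean $\bar\xi$ of $\xi$ satisfies $E|\bar\xi|=D$. So the Bayes risk for $\xi$ is $1-E\bar\xi^2\ge1-D$.

The variables $h$ and $\xi$ remain independent given the data, so their posterior variances add. By (9), the Bayes risk for $h-km\xi/M$ is at least

$$\frac{G^*(s-k)}{M+O(\sqrt N)}+(1-D)\frac{k^2m^2}{M^2}.$$

This quantity is $N^{-1+o(1)}$. By the triangle inequality in $L^2$, the term $W$ and the factor $M/(M+EX)$ in (12) reduce the bound by at most $N^{-5/4+o(1)}$. Consequently

$$NR(s,N)\ge G^*(s-k)+(1-o(1))k^2m^2/N-o(1).$$

Here

$$\frac{k^2m^2}{N}=\frac{(1-\varepsilon)^2+o(1)}{(1+\varepsilon)^4}\cdot\frac\ell2\gamma_N\theta^2 .$$

Apply (A.1.3), note that $\log s\sim\ell$, and let $\varepsilon\downarrow0$. ∎

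Taking the supremum over $\theta$ gives the lower bound in Theorem 2.

We can also prove the second assertion of the Corollary. For $s\le\sqrt N\ell^3$, use (10) with the $\theta$ that attains $\gamma_*$. At $s=\lfloor\sqrt N\ell^3\rfloor$ this gives $NR\ge\ell^4/C$. Since $R$ is nondecreasing in $s$ and $G^*\le C\log^2s$, the assertion follows for all $s\le N^6$.

For $s>N^6$, compare the uniform population on all $s$ classes with the uniform population on a random set of $N^3$ classes. In each case the observations are distinct with probability at least $1-1/N$, and on that event they have the same law. The entropies differ by at least $\frac12\log s$. Thus $R\ge(\log^2s)/C>G^*/N$.

**3. A method of estimating $H$.** Let $\psi$ be the digamma function. Put $f_0(0)=0$ and $f_0(z)=z\psi(z)$ for $z\ge1$. Fix $0<\varepsilon<\frac12$, take the function $\chi$ of Lemma A.2.1, and define

$$T=\psi(N)-\frac1N\sum_{j=1}^sf(Z_j),\qquad f=f_0+\chi. \tag{13}$$

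With $\chi=0$ this is a digamma estimator of the kind studied by P. Grassberger [5] and Z. Zhang [17]. We use the whole sample, since discarding even a fixed multiple of $\sqrt N$ observations would alter the constant in (5).

Call class $j$ *rare* if $Np_j\le\ell^5$ and *common* otherwise. Let $k$ now denote the number of rare classes.

**Proposition 2.** *For large $N$, all $2\le s\le\sqrt N\ell^3$ and all $p$,*

$$\sqrt N\,|ET-H|\le B+N^{-3},\qquad B:=\frac{\beta k}{(1-\varepsilon)^3\sqrt N\,\ell}, \tag{14}$$

$$N\operatorname{Var}T\le\min\{G(p),G^*(s-k)\}+\frac{3s}N+kN^{-1/2-\varepsilon/3}. \tag{15}$$

*Proof.* Let $Z_j'$ be the counts among the first $N-1$ observations, and put $V_j=\psi(N)-\psi(Z_j'+1)$. Then

$$EV_j=\int_0^1\frac{(1-p_j+p_jy)^{N-1}-y^{N-1}}{1-y}\,dy=\sum_{i=1}^{N-1}\frac{(1-p_j)^i}{i}. \tag{16}$$

The last two expressions have the same derivative in $p_j$ and both vanish at $p_j=1$. Also $Ef_0(Z_j)=Np_jE\psi(Z_j'+1)$.

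Class $j$ contributes $p_j\psi(N)-Ef(Z_j)/N+p_j\log p_j$ to the bias. For a common class, $EV_j+\log p_j$ is negligible by (16). Furthermore

$$E(1-\ell^{-2})^{Z_j'}\le e^{-\ell^3/2}.$$

By (A.2.2), the variables $\chi(Z_j)$, $\chi(Z_j')$, $\chi(Z_j'+1)$ and $1\{Z_j'=0\}$ then have negligible second moments. The contribution of a common class is therefore negligible.

For a rare class, with $x=Np_j$, the contribution is

$$\frac{x\log x-Ef(Z_j)}N+O(\ell^5/N^2).$$

Now (A.2.3) gives (14).

For the variance we use the Efron–Stein inequality [3], as A. Antos and I. Kontoyiannis [1] did for $\hat H$. For a symmetric statistic it gives $\operatorname{Var}T\le NE(T-T')^2$, where $T'$ is any function of the first $N-1$ observations. Since

$$f_0(z+1)-f_0(z)=\psi(z+1)+1\{z\ge1\},$$

we obtain, for every constant $b$,

$$N\operatorname{Var}T\le\sum_jp_jE(U_j-b)^2,\qquad U_j=V_j+1\{Z_j'=0\}-\chi(Z_j'+1)+\chi(Z_j'). \tag{17}$$

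Take $0\le b\le\log N$. By (A.2.2), a rare class contributes at most

$$9p_jN^{(1-\varepsilon)/2}\le N^{-1/2-\varepsilon/3}.$$

For a common class, let $Z''$ be binomial with parameters $N-2$ and $p_j$. The Efron–Stein inequality gives

$$\operatorname{Var}V_j\le(N-1)p_jE\frac1{(Z''+1)^2}\le(N-1)p_jE\frac2{(Z''+1)(Z''+2)}\le\frac2{Np_j}.$$

Thus a common class contributes at most $p_j(\log p_j+b)^2+3/N$ to (17).

With $b=H$, the sum of $p_j(\log p_j+b)^2$ over the common classes is at most $G(p)$. Alternatively, let $q$ be $p$ conditioned on the common classes, which exist because $s\ell^5<N$. With $b=-\sum q_j\log p_j$, the same sum is at most $G(q)\le G^*(s-k)$. This proves (15). ∎

*Completion of the proof of Theorem 2.* Put $\theta=k/s$, so that

$$B^2=\frac{\gamma_N\theta^2}{(1-\varepsilon)^6}\cdot\frac\ell2. \tag{18}$$

Proposition 2 gives $NE(T-H)^2\le G^*(s-k)+B^2+o(1)$. Choose $\theta_0<1$ with $-\log(1-\theta_0)>\gamma(1-\varepsilon)^{-6}$. Use (A.1.3) when $\theta\le\theta_0$, and the monotonicity of $G^*$ when $\theta>\theta_0$. In both cases

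$$NE(T-H)^2\le G^*+\frac\ell2\Big\{\Lambda\big(\gamma(1-\varepsilon)^{-6}\big)+o(1)\Big\}.$$

Let $\varepsilon\downarrow0$ and use the continuity of $\Lambda$. ∎

*Completion of the proof of Theorem 1.* Take $\varepsilon$ so small that $\gamma<(1-\varepsilon)^6\gamma_*$. Define the variance deficit

$$d=G^*-\min\{G(p),G^*(s-k)\}\ge0 .$$

We shall shrink $T$ toward $H^*$ and show that $d$ pays for both resulting sources of bias.

By (A.1.4), $k\le Csd/\log s$. Since $s=O(\sqrt{N\ell^3})$, it follows that

$$B\le o(1)\,d,\qquad N\operatorname{Var}T\le G^*-(1-o(1))d+3s/N. \tag{19}$$

There is also a constant $\rho_0<1$ such that, for large $N$,

$$B\le\rho_0\sqrt d. \tag{20}$$

If $\gamma=0$, this follows from $B^2\le Cs^2d/(N\ell^2\log s)=o(1)d$. If $\gamma>0$, then $\log s\sim\ell$. Apply (A.1.3) for $\theta\le1-e^{-3}$ and monotonicity for larger $\theta$. Since $\gamma_*<3$, we get $d\ge(1-o(1))\gamma_*\theta^2\ell/2$ for all $\theta$. Comparison with (18) proves (20).

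Let $\phi(h)$ be $h-H^*$ truncated to $[-\delta,\delta]$. By Lemma A.1.1, we can choose $0<\delta\le1/14$, depending only on $\varepsilon$, so that

$$G^*-v(h)\ge(1-\varepsilon)^2a^2\phi(h)^2\qquad\text{for all }h.$$

Define

$$\tilde T=T-\eta\,\phi(T),\qquad \eta=(1-\varepsilon)^2a/\sqrt N. \tag{21}$$

Since $d\ge G^*-v(H)$, the quantity $S=\sqrt N\eta|\phi(H)|$ satisfies

$$S\le\min\{1,(1-\varepsilon)\sqrt d\}.$$

If $\sqrt d\ge2/(1-\rho_0)$, then (20) gives $B+S\le\frac12(1+\rho_0)\sqrt d$. Otherwise $d$ is bounded, and (19) gives $B+S\le(1-\varepsilon/2)\sqrt d$ for large $N$. Hence $B+S\le\rho\sqrt d$ for a constant $\rho<1$.

Write $\mu=ET$. Both $\phi$ and $x\mapsto x-\eta\phi(x)$ have Lipschitz constant at most $1$. Therefore $\operatorname{Var}\tilde T\le\operatorname{Var}T$ and

$$|E\tilde T-H|\le|\mu-H|+\eta|\phi(H)|+\eta\sqrt{\operatorname{Var}T}.$$

Using $(\rho x+y)^2\le\rho x^2+y^2/(1-\rho)$, we obtain

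$$N(E\tilde T-H)^2\le\rho d+O(G^*/N). \tag{22}$$

Suppose first that $|\mu-H^*|\le\delta/2$. Changing one observation changes $T$ by at most $N^{-3/4}$ for large $N$. The bounded differences inequality [10] gives

$$P\{|T-\mu|>\delta/2\}\le2\exp(-\delta^2\sqrt N/2).$$

Outside this event $\tilde T=(1-\eta)T+\eta H^*$, and $|T|\le N$ always. So $\operatorname{Var}\tilde T$ differs negligibly from $(1-\eta)^2\operatorname{Var}T$. On combining (19) and (22), the coefficient of $d$ is negative for large $N$, and

$$NE(\tilde T-H)^2\le(1-\eta)^2G^*+3s/N+O(G^*/N). \tag{23}$$

Suppose instead that $|\mu-H^*|>\delta/2$. By (14), $|H-H^*|\ge\delta/4$ for large $N$, so $d\ge\delta^2/64$. Then

$$NE(\tilde T-H)^2\le G^*-(1-\rho-o(1))d+o(1).$$

Since $\eta G^*\to0$, (23) holds in this case also.

Finally, $G^*\asymp\log^2s$ implies $s/N=o(G^*/\sqrt N)$. Thus

$$NR(s,N)\le G^*-\big(2(1-\varepsilon)^2-o(1)\big)aG^*/\sqrt N .$$

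Letting $\varepsilon\downarrow0$ completes the proof. ∎

The first assertion of the Corollary follows. A sequence of counterexamples would have a subsequence satisfying the hypothesis of Theorem 1.

**4. Numerical examples.** These evaluate the asymptotic formulas; they are not finite-sample bounds.

*Example 1.* For fixed $s$, Theorem 1 shows that the least sample size permitting a maximum mean squared error $\tau$ is

$$\frac{G^*}{\tau}-(2+o(1))\sqrt{\frac{G^*+1}{\tau}},\qquad\tau\to0.$$

The first term is Harris's sample size, and the second is the largest possible saving. Equation (A.1.6) gives the following values.

| $s$ | $G^*$ | $2\sqrt{G^*(G^*+1)}$ |
|---|---|---|
| 2 | 0.439 | 1.59 |
| 4 | 1.023 | 2.88 |
| 1000 | 12.90 | 26.8 |

*Example 2.* For $c=1$ we have $\gamma\approx0.82$. The last term of (3) is of order $(\log N)/N$, but the minimax risk is eventually below $G^*/N$. For $c=2$ we have $\gamma\approx3.3$ and $\Lambda(\gamma)\approx0.5$. The maximum in (4) is then at $\theta\approx0.81$.

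**5. Concluding Remarks.** At $c=c_*$ the maximizing $\theta$ in (4) jumps from $0$ to about $0.715$. The priors that attain our bounds thus pass abruptly from having no rare classes to having mostly rare classes. At $c=c_*$ itself we obtain only $R-G^*/N=o((\log N)/N)$, and the sign remains undetermined.

When $s=o(\sqrt{N\log N})$, the polynomial correction is unnecessary. With $\chi=0$, each rare class contributes at most $1/N$ to the bias by (16). We may then take $B=k/\sqrt N$, which is $o(1)\sqrt d$ by (A.1.4), and the proof of Theorem 1 applies to (21) as before.

## Appendix 1

**The function $G$ near its maximum.** We retain the notation following (8) and set $v(0)=v(\log s)=0$. The Lagrange argument below adapts that of [6, Appendix 2] by holding the entropy fixed.

**Lemma A.1.1.** *For every $p$, $G(p)\le v(H(p))$. The function $v$ increases up to a point $H^*$ and then decreases. Moreover $G^*>0.4$ and, uniformly for $s\ge2$ and $|h-H^*|\le1/14$,*

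$$G^*-v(h)=a^2(h-H^*)^2\big(1+O(|h-H^*|)\big). \tag{A.1.1}$$

*Proof.* Fix $0<h<\log s$; the endpoints are immediate. Let $p$ maximize $\sum p_j\log^2p_j=G(p)+h^2$ subject to $H(p)=h$. Since $v(h)>0$, $p$ has two unequal positive coordinates. The gradients of $\sum p_j$ and $H$ in those coordinates are independent.

Suppose a class is empty. Give it a small mass $x$, and restore both constraints by changing those two coordinates by $O(x\log(1/x))$. The objective increases by $x\log^2x-O(x\log(1/x))>0$. Hence all $p_j$ are positive.

The Lagrangian is $\sum F(p_j)$, where $F'(x)$ is a monic quadratic in $\log x$. So the $p_j$ take exactly two values, and $F''>0$ at the larger. Suppose the larger value occurred twice. Raising one copy and lowering the other would be a direction tangent to both constraints on which the Hessian is positive, contradicting maximality. Thus $p$ is a permutation of a member of (8), and $G(p)=v(h)$.

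From $dh/dt=u$ and $du/dt=-1/(t(1-t))$ we find

$$v'=(1-2t)u-2,\qquad v''=-2-\frac{v'+2}{v}. \tag{A.1.2}$$

Every critical point is therefore a strict local maximum. So there is exactly one, $H^*$, and $v''(H^*)=-2a^2$. The population $(0.9,0.1,0,\dots,0)$ shows that $G^*>0.4$.

As long as $v\ge1/4$ and $|v'|\le1$, (A.1.2) gives $|v''|\le14$. Integrating from $H^*$ shows that these conditions persist for $|h-H^*|\le1/14$, with

$$|v'|\le14|h-H^*|,\qquad G^*-v\le7(h-H^*)^2.$$

Substitution in (A.1.2) gives $v''=-2a^2+O(|h-H^*|)$, which proves (A.1.1). ∎

**Lemma A.1.2.** *The function $G^*(s)$ is strictly increasing, with $G^*(1)=0$ and $G^*(s)\asymp\log^2s$ for $s\ge2$. For fixed $\theta_0<1$, as $s\to\infty$, uniformly for $0\le k\le\theta_0s$,*

$$G^*(s)-G^*(s-k)=(1+o(1))\,\frac{\log s}2\,\log\frac1{1-k/s}. \tag{A.1.3}$$

*For all $s\ge2$ and $0\le k<s$,*

$$G^*(s)-G^*(s-k)\ge\frac{k\log s}{Cs}. \tag{A.1.4}$$

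*Proof.* At $H^*$ we have $(1-2t)u=2$. With $y=\sqrt{G^*+1}$, this gives $u=2y$ and $1-2t=1/y$. Hence

$$L:=\log(s-1)=2y-\log\frac{y+1}{y-1}. \tag{A.1.5}$$

Equivalently,

$$s=1+\frac{y-1}{y+1}\,e^{2y},\qquad G^*=y^2-1. \tag{A.1.6}$$

Regard $L$ as a real variable. Then $G^*\sim L^2/4$, and

$$\frac{dG^*}{dL}=\frac{G^*}{\sqrt{G^*+1}}\sim\frac L2.$$

The derivative is always positive. Integration from $\log(s-k-1)$ to $\log(s-1)$ proves (A.1.3). For large $s$, (A.1.4) follows from (A.1.3) with $\theta_0=\frac12$ and monotonicity. For the finitely many remaining $s$, it follows from strict monotonicity. ∎

## Appendix 2

**Approximations for the rare classes.** Fix $0<\varepsilon<\frac12$ and put $\lambda=\ell^7$. By scaling, the error of best approximation to $x\log x$ on $[0,\lambda]$ in degree $n\ge1$ is $\lambda e_n$. Write $\pi_z(x)=e^{-x}x^z/z!$, and let $E_x$ denote expectation for a Poisson variable $Z$ of mean $x$.

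Every complex $x$ can be written as $\lambda\sin^2(\alpha+iy)$ with $\alpha,y$ real. Then

$$|x|=\lambda(\sin^2\alpha+\sinh^2y),\qquad |x|-\operatorname{Re}x=2\lambda\cos^2\alpha\,\sinh^2y. \tag{A.2.1}$$

**Lemma A.2.1.** *For large $N$ there is a function $\chi$ on the nonnegative integers such that*

$$|\chi(z)|\le N^{(1-\varepsilon)/4}(1-\ell^{-2})^z, \tag{A.2.2}$$

*and, for $Z$ binomial with parameters $N$ and $x/N$, uniformly for $0\le x\le\ell^5$,*

$$|E(f_0+\chi)(Z)-x\log x|\le\frac{\beta+o(1)}{(1-\varepsilon)^2\ell}. \tag{A.2.3}$$

*Proof.* Let $P$ be the best approximation to $x\log x$ on $[0,\lambda]$ of degree $n=\lfloor(1-\varepsilon)\ell^4\rfloor$. Define $f_1$ by

$$e^xP(x)=\sum_zf_1(z)x^z/z!,$$

so that $E_xf_1(Z)=P(x)$. With $r=1-\ell^{-2}$, put

$$\chi(z)=r^z\big(f_1(z)-f_0(z)\big)\,1\{z\le\ell^6\}.$$

The function $P(\lambda\sin^2\zeta)$ is a trigonometric polynomial of degree at most $2n$, bounded by $\lambda^2$ for real $\zeta$. By the maximum principle, $|P(x)|\le\lambda^2e^{2n|y|}$ in the notation of (A.2.1). For $z\ge1$, Cauchy's estimate and $z!\le e\sqrt z\,(z/e)^z$ give

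$$|f_1(z)|\le e\sqrt z\,\lambda^2\max_{|x|=z}\exp\{2n|y|-(|x|-\operatorname{Re}x)\}.$$

If $|x|=z<\lambda$, then (A.2.1) gives $|x|-\operatorname{Re}x\ge2(\lambda-z)y^2$. The exponent is then at most $n^2/(2(\lambda-z))$. For $z\le\ell^6$ this is at most $((1-\varepsilon)^2+o(1))\frac14\log N$. Together with $|f_1(0)|\le\lambda e_n$ and $|f_0(z)|\le z^2$, this proves (A.2.2).

For every $z$, the bound $|y|\le\sqrt{z/\lambda}$ shows that the exponent is at most $2\sqrt{\ell z}$. Thus $|f_0(z)|+|f_1(z)|\le e^z$ when $z>\ell^6$. Under both the Poisson and the binomial law with mean $x\le\ell^5$,

$$E\big(e^Z1\{Z>\ell^6\}\big)\le e^{-\ell^6}Ee^{2Z}\le e^{7\ell^5-\ell^6}.$$

So all terms with $z>\ell^6$ contribute negligibly. The two laws are within $x^2/N$ in total variation, and $|f_0+\chi|\le N^{1/4}$ for $z\le\ell^6$. It therefore suffices to prove (A.2.3) for the Poisson law, with the truncation in $\chi$ removed.

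The Poisson limit of (16) gives

$$E_xf_0(Z)=x\log x+g(x),\qquad g(x)=x\int_x^\infty \frac{e^{-t}}t\,dt.$$

Also $E_x[r^ZF(Z)]=e^{-(1-r)x}E_{rx}F(Z)$ for $F=f_0,f_1$. The error to be bounded is thus

$$e^{-(1-r)x}\{P(rx)-rx\log(rx)\}+\{g(x)-e^{-(1-r)x}g(rx)\}.$$

The first term has absolute value at most $\lambda e_n=(\beta+o(1))/((1-\varepsilon)^2\ell)$. The second vanishes at $r=1$. Its derivative in $r\in[\frac12,1]$ is uniformly bounded, since $x(|g(x)|+|g'(x)|)$ is bounded on $(0,\infty)$. It is therefore $O(\ell^{-2})$. ∎

**Lemma A.2.2.** *For large $N$ there are probability measures $\nu_+,\nu_-$ on $[0,4\lambda]$ with equal means such that*

$$\int x\log x\,d(\nu_+-\nu_-)=2m,\qquad m=\frac{(1-\varepsilon)\beta+o(1)}{(1+\varepsilon)^2\ell},$$

*and the mixtures $Q_\pm(z)=\int\pi_z\,d\nu_\pm$ satisfy*

$$\sum_z\big(\sqrt{Q_+(z)}-\sqrt{Q_-(z)}\big)^2\le N^{-(1+\varepsilon)/2}. \tag{A.2.4}$$

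*Proof.* Let $n=\lceil(1+\varepsilon)\ell^4\rceil$. By the Hahn–Banach duality for best approximation, there are probability measures $\mu_\pm$ on $[0,\lambda]$ with equal moments through order $n$ and

$$\int x\log x\,d(\mu_+-\mu_-)=2\lambda e_n.$$

Let $\nu_\pm$ be the mixture of $\mu_\pm$, with weight $1-\varepsilon$, and the uniform law on $[0,4\lambda]$, with weight $\varepsilon$. Only (A.2.4) remains to be checked.

For complex $x$ we have $|\pi_z(x)|\le e^{|x|-\operatorname{Re}x}$. Expand

$$\pi_z(\lambda\sin^2\zeta)=\sum_{j\in\mathbb Z}c_je^{2ij\zeta}.$$

Shifting the contour and using (A.2.1) gives $|c_j|\le\exp(2\lambda\sinh^2y-2|j|y)$ for every $y>0$. Since $c_j=c_{-j}$, the terms with $|j|\le n$ form a polynomial of degree at most $n$ in $x=\lambda\sin^2\zeta$. Their integrals under $\mu_+$ and $\mu_-$ agree.

Choose $y=n/(2\lambda)$. Then $y\asymp\ell^{-3}$ and $\lambda y^4\to0$. Summing the remaining terms gives, uniformly in $z$,

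$$|Q_+(z)-Q_-(z)|\le C\ell^3e^{-n^2/(2\lambda)}\le C\ell^3N^{-(1+\varepsilon)^2/4}.$$

For $z\le3\lambda$ and large $N$, the uniform component gives $Q_-(z)\ge\varepsilon/(8\lambda)$. Bound these terms of (A.2.4) by $(Q_+-Q_-)^2/Q_-$. Bound the other terms by $|Q_+-Q_-|$. The uniform components cancel in this difference, so those terms sum to at most $2\sum_{z>3\lambda}\pi_z(\lambda)\le2e^{-\lambda}$. The total is at most

$$C\varepsilon^{-1}\lambda^2\ell^6N^{-(1+\varepsilon)^2/2}+2e^{-\lambda},$$

which proves (A.2.4). ∎
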